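# From Vertex LMIs to All Causal Controllers: Fixed-Parameter Cubic-Time Data-Driven Stabilization with Local State-Dependent Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the region of attraction (ROA) permitted by noisy data can be attained efficiently. The plant is an unknown linear combination of basis functions in state-dependent form. We assume that each state-dependent coefficient is a bounded Lipschitz function of boundedly many linear forms, and that the matrices involved, which may be dense, have bounded norms. Fix an operating radius, a smaller ball, an overshoot, a decay rate and a disturbance gain. Consider all initial states from which *some* causal controller, possibly nonlinear and adaptive, meets this specification for every data-consistent plant. We give a deterministic algorithm that either certifies that this set does not contain the smaller ball, or returns one controller that works on the whole set. Overshoot and rate are met up to any fixed tolerance, and the disturbance gain up to a dimension-free factor. In real arithmetic, the cost is cubic in the dimension offline and quadratic per step. By contrast, the usual vertex relaxation is NP-hard on the same class. The constants are dimension-free but enormous, so this is a complexity result and not a practical design tool.

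## I. Introduction

Noisy data determine a set of plants, and a data-driven controller must stabilize all of them. For nonlinear plants, most designs first choose a form for the controller and the Lyapunov function, and then relax the resulting inequality. If the relaxation is infeasible, the designer cannot tell whether the data or the method are at fault. Dynamic programming removes this ambiguity, but on a grid its cost is exponential in the dimension. We show that, for a broad class of state-dependent models and a fixed specification, both difficulties can be avoided.

*Related Work:*

For linear plants, data-dependent linear matrix inequalities (LMIs) [2] are exact for quadratic stabilization [3], [4]. For nonlinear plants, sufficient conditions come from sums of squares [5], nonlinearity cancellation [6], Koopman models [7] and formally verified neural networks [8].

Our starting point is the work of Li, Huang and Zhao [1]. They enclose the state-dependent coefficients over a Euclidean ball in a box, and impose one LMI per vertex. This gives a fixed gain with guarantees on the ROA, disturbances and saturation. They leave two questions open: whether correlations induced by the state can remove the exponential number of vertices, and how to design richer feedback from data.

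Minimax adaptive control [9] optimizes over all causal controllers. Explicit solutions are available for special linear classes, such as the single-input class of [10]. Galerkin methods for high-dimensional Isaacs equations are studied in [11]. General dynamic programming has an exponential lower bound [12], while polynomial-time Monte Carlo schemes exist for stochastic problems with finitely many actions [13]. We know of no earlier method that competes with all causal controllers for uncertain nonlinear plants at a cost polynomial in the dimension.

*Contributions:*

The correlation we exploit is that a vector in a Euclidean ball has few large entries. On the remaining entries, a continuous state-dependent representation is almost linear. This alone does not give an algorithm: the large entries can be anywhere, the small ones can carry all the energy, and controller and adversary choose them in alternation. Under the locality and norm assumptions above, we prove the following.

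- Minimax games with boundedly many rounds have near-optimal moves in computable subspaces whose dimension is independent of the ambient dimension (Theorem 1).
- For a fixed specification that is achievable on a fixed small ball, the largest ROA of any causal controller is attained in cubic time. The price is a tolerance in overshoot and rate, and a dimension-free factor in the disturbance gain (Theorem 2). Input saturation is covered.
- The vertex condition of [1] is NP-hard on the same class, even with a constant margin. Our problem also becomes NP-hard if the coefficients may jump at the origin (Theorem 3).

Several ideas are borrowed. Exchanging neighborhoods of equal type comes from model checking on bounded-degree graphs [14], and our neighborhoods are defined by personalized PageRank [15]. The split into localized and spread-out parts follows concentration-compactness [16], and the energy pigeonhole is that of Hilbert-space regularity lemmas [17]. Chains of almost invariant projections [18] and convexity of the joint essential numerical range [19] come from operator theory. Moving the unknown parameter into a terminal cost is standard in minimax adaptive control [9], [10].

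*Notations and Definition:*

We write $|v|$ for the Euclidean norm, $\|v\|_\infty$ for the maximum norm, and $\|M\|$ for the spectral norm. The $i$-th row of $M$ is $M_{(i)}$, the $i$-th unit vector is $e_i$, and $\mathcal B_r$ is the closed Euclidean ball of radius $r$. For a signal, $|w|_\infty:=\sup_k|w(k)|$.

An *operation* is an exact real arithmetic operation, a comparison, a square root, or an evaluation of one scalar coefficient function. A symmetric eigendecomposition of order $D$ is charged $O(D^3)$ operations. Bit lengths are not tracked.

## II. Model-Based Minimax Game

This section treats games with known matrices. Section III reduces data-driven stabilization to such a game.

### A. Problem Formulation

A *game of size $S$ in dimension $D$* consists of the following.

(a) Matrices $M_1,\dots,M_q\in\mathbb R^{D\times D}$ with $2\le q\le S$ and $\|M_j\|\le1$, listed in pairs $M,M^\top$.

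(b) Functions $\zeta_1,\dots,\zeta_D:\mathbb R^s\to[-S,S]$, with $s\le S$, that vanish at $0$ and are $S$-Lipschitz for the maximum norm. They define a map $\psi$ by
$$\psi(a_0,\dots,a_s)_i:=\zeta_i(a_{1,i},\dots,a_{s,i})\,a_{0,i},\qquad a_0,\dots,a_s\in\mathbb R^D.$$

(c) A circuit with nodes $v_1,\dots,v_S\in\mathbb R^D$. The first $p$ nodes are the moves $y_1,\dots,y_p$. Every later node is $M_ja$, or $\alpha a+\alpha'a'$ with $|\alpha|,|\alpha'|\le S$, or $\psi(a_0,\dots,a_s)$, where the arguments are earlier nodes.

(d) A payoff $\Psi(v_1,\dots,v_S)$ that is $S$-Lipschitz for the norm $\max_k|v_k|$. It is unchanged when one orthogonal matrix is applied to all its arguments. At the nodes of any play, it can be evaluated within $\epsilon$ in $c(S,\epsilon)D^2$ operations.

Each move belongs to the minimizer or the maximizer, and is chosen in $\mathcal B_1$ with knowledge of the earlier moves. The value $V(h)$ of a history $h=(y_1,\dots,y_k)$ is the payoff if $k=p$. Otherwise it is the minimum or maximum of $V(h,y)$ over $y\in\mathcal B_1$, according to whose turn it is. A move $y$ is *$\epsilon$-optimal* if $|V(h,y)-V(h)|\le\epsilon$.

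In this section, a *constant* depends only on $S$ and the stated tolerances, and never on $D$. By induction along the circuit, all nodes have norm at most a constant $b\ge1$, and $V$ has a constant Lipschitz bound.

**Problem 1.** Given a history $h$, compute $V(h)$ within $\epsilon$, together with an $\epsilon$-optimal move.

### B. Exchange of Moves

We replace moves by equivalent ones using approximate symmetries. Histories below have length $k<p$.

A *$(\delta,L)$-ladder* is a chain of orthogonal projections $\Pi_0\preceq\dots\preceq\Pi_L$, with reflections $O_t:=I-2\Pi_t$, that has two properties.

- **(L1)** $\|(I-\Pi_{t+1})M_j\Pi_t\|\le\delta$ for all $j$ and all $t<L$.
- **(L2)** Every index $i$ is matched at all levels $t$ except possibly one. Here $i$ is *matched* at $t$ if some index $i^*$ satisfies $|O_te_i-e_{i^*}|\le\delta$, and $|\zeta_i-\zeta_{i^*}|\le\delta$ on $[-b,b]^s$.

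**Lemma 1.** *For every $\epsilon>0$ there are constants $\delta,L$ with the following property. If a $(\delta,L)$-ladder satisfies $|\Pi_Ly_j|\le\delta$ for all $y_j$ in $h$, then for every $y\in\mathcal B_1$ there is a level $t$ with $|V(h,O_ty)-V(h,y)|\le\epsilon$.*

*Proof.* Each move has little energy on some long stretch of the ladder. On a stretch common to all moves, some reflection almost commutes with the circuit. The full argument is in Appendix A. ∎

A *word* $W$ is a formal product of the $M_j$, the empty word being $I$. Let $\mathcal W_\ell$ be the set of words of length at most $\ell$. It is closed under transposition. The weights $\omega_W:=\frac12(2q)^{-\operatorname{len}W}$ sum to one, and the words longer than $\ell$ have total weight $2^{-\ell-1}$.

The first exchange applies when two moves differ by a spread-out vector.

**Lemma 2.** *For every $\epsilon>0$ there are constants $\ell$ and $\beta>0$ with the following property. If $y,y'\in\mathcal B_1$ satisfy*
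$$|\langle W(y-y'),v\rangle|\le4\beta\quad\text{for all }W\in\mathcal W_\ell,\ \ v\in\{e_1,\dots,e_D,\,y_1,\dots,y_k,\,y+y'\},\tag{1}$$
*then $|V(h,y)-V(h,y')|\le\epsilon$.*

*Proof.* The spectral projections of a Gramian of $y-y'$ form a ladder whose reflections send $y$ close to $y'$. This is carried out in Appendix B. ∎

The second exchange relocates a localized part of a move. Given $\theta\in(0,\frac12)$, let $\ell_\theta:=\lceil\log_2(8/\theta)\rceil$ and define
$$\mathsf k(v,v'):=\sum_{W\in\mathcal W_{\ell_\theta}}\omega_W\langle v,Wv'\rangle^2,\qquad \mathsf K_{ij}:=\mathsf k(e_i,e_j),\qquad \mathsf P:=(2I-\mathsf K)^{-1}.$$
We have $\sum_j\mathsf k(v,e_j)\le|v|^2$. Hence $\mathsf K$ and $\mathsf P=\sum_{l\ge0}2^{-l-1}\mathsf K^l$ are symmetric and entrywise nonnegative, with row sums at most one. Also $\mathsf P_{ii}\ge\frac12$, and $\mathsf P\mathsf K=2\mathsf P-I$.

The *neighborhood* $\mathcal N(i):=\{j:\mathsf P_{ij}>\theta\}$ contains $i$ and has fewer than $1/\theta$ elements. A vector $v\in\mathcal B_1$ is *remote* from $i$ if
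$$\mu_v(i):=\sum_j\mathsf P_{ij}\,\mathsf k(v,e_j)\le2\theta .$$
The properties above give
$$\sum_i\mu_v(i)\le1,\qquad \mu_{e_j}(i)\le2\mathsf P_{ij}.\tag{2}$$
In particular, $e_j$ is remote from $i$ whenever $j\notin\mathcal N(i)$.

Order each $\mathcal N(i)$ arbitrarily, with $i$ first. The *type* of $i$ records the size of $\mathcal N(i)$ and the following numbers, listed according to that order and rounded down to multiples of $\theta$:

- $\mathsf P_{ij}$ for $j\in\mathcal N(i)$;
- $\langle e_j,We_l\rangle$ for $j,l\in\mathcal N(i)$ and $W\in\mathcal W_{\ell_\theta}$;
- the values of $\zeta_j$, for $j\in\mathcal N(i)$, on a fixed $\theta$-net of $[-b,b]^s$.

The number of types is bounded in terms of $S$ and $\theta$.

**Lemma 3.** *For all $\epsilon>0$ and $\ell$ there is $\theta=\theta(S,\epsilon,\ell)$ with the following property. Let $i,i'$ have equal types and disjoint neighborhoods, and let all vectors in $h$ be remote from both. Then for every $y\in\mathcal B_1$ there is a symmetric orthogonal matrix $O$ such that $|V(h,Oy)-V(h,y)|\le\epsilon$ and, for all $W\in\mathcal W_\ell$ and $j\notin\mathcal N(i)\cup\mathcal N(i')$,*
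$$|OWe_{i'}-We_i|\le\epsilon,\qquad |OWe_j-We_j|\le\epsilon.\tag{3}$$

*Proof.* We use the Gramian of the differences between corresponding unit vectors of the two neighborhoods, weighted by $\mathsf P$. Appendix C gives the estimates. ∎

### C. Model-Based Strategy Design

The two exchanges solve Problem 1.

**Theorem 1.** *For every $S$ and $\epsilon\in(0,1)$ there are a constant $c$ and a deterministic algorithm with the following property. The algorithm first spends $cD^3$ operations on items (a) and (b) alone. Then, for any game of size $S$ built on these items and any history $h$ of length less than $p$, it computes in $cD^2$ operations:*

*(i) a subspace $U(h)$ of dimension at most $c$ that contains an $\epsilon$-optimal move;*

*(ii) the value $V(h)$ within $\epsilon$, and an $\epsilon$-optimal move.*

*Proof.* Lemma 3 relocates the localized parts of a near-optimal move to a bounded set of indices. Lemma 2 replaces the spread-out remainder by a combination of boundedly many precomputed eigenvectors. The game tree then has bounded branching. The construction is in Appendix D. ∎

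## III. Data-Driven Controller

### A. Problem Formulation

Consider the system
$$x^+=Z\phi(z)+w,\qquad z:=(x,u)\in\mathbb R^{n+m},\tag{4}$$
where the library $\phi:\mathbb R^{n+m}\to\mathbb R^N$ is known and the constant matrix $Z$ is unknown. Put $D:=n+m+N$. We fix the *parameters*
$$\Lambda,\kappa,\gamma\ge1,\qquad 0<r_0\le r,\qquad 0<\rho<\rho+\epsilon<1.$$

**Assumption 1 (local library).** The basis functions have the state-dependent form
$$\phi_i(z)=\xi_i\big(C_{1(i)}z,\dots,C_{s(i)}z\big)\,C_{0(i)}z,$$
where $s\le\Lambda$ and the matrices $C_j\in\mathbb R^{N\times(n+m)}$ satisfy $\|C_j\|\le1$. On the cube $[-(\kappa+2)r,(\kappa+2)r]^s$, each $\xi_i$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz for the maximum norm.

In [1], each basis function is a coefficient times one entry of $z$. Suppose that each coefficient involves at most $s$ entries, and that each entry occurs in at most $d$ basis functions. Then the $C_j$ can be taken to be selection matrices divided by $\sqrt d$. This covers the library $(x_j,x_j^3,u)$ of [1] and uniformly smooth couplings on bounded-degree networks. Dense $C_j$ are also allowed, as in a layer $\tanh(C_0z)$ of any width. The library of all products $x_ix_j$ is not covered with a dimension-free $\Lambda$.

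Given $T$ measured transitions, let the columns of $\Phi_0$ be the library values and those of $X_1$ the successor states. Then $X_1=Z\Phi_0+D_0$ for an unknown noise matrix $D_0$. The next assumption is as in [1].

**Assumption 2.** $D_0D_0^\top\preceq\Theta$ for a known $\Theta$, and $\Phi_0$ has full row rank.

Define $\mathbf A:=\Phi_0\Phi_0^\top$, $\mathbf Z_c:=X_1\Phi_0^\top\mathbf A^{-1}$ and $\mathbf Q:=\Theta-(X_1-\mathbf Z_c\Phi_0)(X_1-\mathbf Z_c\Phi_0)^\top$. By [4, Prop. 1], the matrices consistent with the data form the set
$$\mathcal C=\{\mathbf Z_c+\mathbf Q^{1/2}\Upsilon\mathbf A^{-1/2}:\|\Upsilon\|\le1\}.\tag{5}$$

**Assumption 3.** $\|\mathbf Z_c\|+\|\mathbf Q^{1/2}\|\,\|\mathbf A^{-1/2}\|\le\Lambda$.

This bounds the least-squares estimate and the noise-to-signal ratio. It does not require the noise to be small.

A *causal controller* is any sequence of maps $u(k)=\pi_k(x(0),\dots,x(k))$. It *achieves $(\kappa,\rho,\gamma)$ from $x(0)$* if
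$$|z(k)|\le\kappa\rho^k|x(0)|+\gamma|w|_\infty\tag{6}$$
for all $k$, all $Z\in\mathcal C$, and all $w$ with $\gamma|w|_\infty\le r$.

Let $\mathcal R(\kappa,\rho,\gamma)$ be the set of states in $\mathcal B_r$ from which some causal controller achieves $(\kappa,\rho,\gamma)$. The controller may depend on the initial state and may learn $Z$ online. Thus $\mathcal R(\kappa,\rho,\gamma)$ is the largest ROA in $\mathcal B_r$ that the data permit for this specification.

**Problem 2.** From the data, design one controller that stabilizes all of $\mathcal R(\kappa,\rho,\gamma)$, or show that this set does not contain $\mathcal B_{r_0}$.

### B. Data-Driven Controller Design

Extend each $\xi_i$ outside the cube of Assumption 1 by clipping its arguments, and keep $\mathcal C$ unchanged. Every specification used below confines $z$ to $\mathcal B_{(\kappa+2)r}$, where the clipped and original dynamics agree. By induction on time, a controller meets such a specification for one if and only if it does for the other. We may therefore use the clipped library, for which
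$$|\phi(z)|\le\Lambda|z|,\qquad |Z\phi(z)|\le\Lambda^2|z|\quad(Z\in\mathcal C).\tag{7}$$

Set $\bar\rho:=\rho+\epsilon$ and $b_1:=(\kappa+2)\Lambda^2$. Choose an integer $H\ge1$ and numbers $\alpha,\eta$ such that
$$\alpha:=\frac{r_0}{2r}\bar\rho^H,\qquad \kappa\rho^H\le\frac\alpha2,\qquad \eta:=\frac{\epsilon\alpha}{2}.\tag{8}$$
For a scale $\sigma\in(0,r]$, let $\phi^\sigma(z):=\phi(\sigma z)/\sigma$.

Consider the game with moves $x_0,u_0,x_1,\dots,x_H,u_H$. The maximizer chooses $x_0\in\mathcal B_1$ and the later states in $\mathcal B_{b_1}$. The minimizer chooses the inputs in $\mathcal B_{b_1}$. With $z_k:=(x_k,u_k)$, the payoff is
$$J_\sigma:=\max_{Z\in\mathcal C}\ \max_{0\le k\le H}\Big[\min\{1,|z_k|-\kappa\rho^k\}-\gamma\max_{j<k}|x_{j+1}-Z\phi^\sigma(z_j)|\Big],\tag{9}$$
where an empty maximum is zero. The matrix $Z$ is chosen last, so it is hidden from the minimizer and is the same at all times. Let $\mathcal V(\sigma,x_0)$ be the value after the first move.

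**Lemma 4.** *Under Assumptions 1–3:*

*(i) if $\sigma x_0\in\mathcal R(\kappa,\rho,\gamma)$, then $\mathcal V(\sigma,x_0)\le0$;*

*(ii) $\mathcal V$ is $4\gamma\Lambda^2b_1^2$-Lipschitz in $\sigma$;*

*(iii) there is a game of the form (a)–(d), with $H$ additional final moves of the maximizer, whose value after $u_H$ is $J_\sigma$. Its size depends only on the parameters, and its items (a) and (b) do not depend on $\sigma$.*

*Proof.* A controller satisfying (6) is a strategy for the minimizer. The maximum over (5) is expressed through an orthogonally invariant exact penalty. Appendix E contains the argument. ∎

The design has three parts, each computed by Theorem 1.

1. *Offline test.* Take a finite grid of $(0,r_0]$ with mesh $\eta/(16\gamma\Lambda^2b_1^2)$. At each grid point, estimate $\max_{|x_0|\le1}\mathcal V(\sigma,x_0)$ within $\eta/4$. The test fails if some estimate exceeds $\eta/4$.
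2. *Certified region.* Let $\hat{\mathcal R}$ consist of $\mathcal B_{r_0}$ and those nonzero $x\in\mathcal B_r$ for which the estimate of $\mathcal V(|x|,x/|x|)$, computed within $\eta/4$, is at most $\eta/4$.
3. *Controller.* Time is divided into epochs. An epoch starting at time $t$ has scale $\sigma:=|x(t)|$. If $\sigma\notin(0,r]$, apply $u=0$ for one step and start a new epoch. Otherwise enter $x_k:=x(t+k)/\sigma$ as the maximizer's move, compute an $\eta/(4H+4)$-optimal reply $u_k$, and apply $u(t+k)=\sigma u_k$. As soon as $k=H$ or $|x_k|>b_1$, start a new epoch instead.

The next theorem is the main result and solves Problem 2.

**Theorem 2.** *Let Assumptions 1–3 hold, and put $\bar\gamma:=5(2\kappa+3)(\kappa+2)\Lambda^4(r/r_0)\gamma$.*

*(A) If the offline test fails, then $\mathcal B_{r_0}\not\subseteq\mathcal R(\kappa,\rho,\gamma)$.*

*(B) If it passes, then the controller achieves $(\kappa+\epsilon,\rho+\epsilon,\bar\gamma)$ from every state of $\hat{\mathcal R}$, and*
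$$\mathcal R(\kappa,\rho,\gamma)\cup\mathcal B_{r_0}\ \subseteq\ \hat{\mathcal R}\ \subseteq\ \mathcal R(\kappa+\epsilon,\rho+\epsilon,\bar\gamma).\tag{10}$$

*The offline computation takes $O(TD^2)+cD^3$ operations. Each control step and each membership test for $\hat{\mathcal R}$ takes $cD^2$ operations. The constant $c$ depends only on $(\Lambda,\kappa,\rho,\gamma,r_0,r,\epsilon)$.*

*Proof.* Part (A) and the first inclusion follow from Lemma 4(i). Within an epoch the controller keeps $J_\sigma\le\eta$, so the state either contracts or is already of the order of the disturbance. Appendix F gives the details. ∎

### C. Robustness Against Disturbances

**Remark 1.** In (10), no part of the region is lost, and overshoot and rate lose only $\epsilon$. The disturbance gain is not near-optimal, because the controller forgets what it has learned at each restart. The admissible disturbance level shrinks accordingly from $r/\gamma$ to $r/\bar\gamma$. The ratio $\bar\gamma/\gamma$ is independent of both $\epsilon$ and the dimension.

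### D. System Subject to Input Saturation

As in [1], let the input enter through factors $C_{0(i)}z$ that are multiples of single inputs. Saturating the inputs then amounts to saturating these factors.

**Corollary 1.** *Suppose that some factors $C_{0(i)}z$ in Assumption 1 are saturated at levels $\bar u_i\ge\underline u>0$. Then Theorem 2 holds for the saturated system, with $\Lambda$ replaced by $\Lambda+1+\Lambda/\underline u$.*

*Proof.* The saturation of a scalar $a$ equals $\min\{1,\bar u_i/|a|\}\,a$. The first factor, set to one at $a=0$, is bounded by one and is $1/\underline u$-Lipschitz. Absorb it into $\xi_i$, using the additional matrix $C_{s+1}:=C_0$. ∎

## IV. Comparative Studies

### A. Conservatism

Take the scalar system $x^+=\theta_1x+\theta_2u+w$ with $\Theta=1$ and the two samples $(x,u,x^+)=(\frac12,0,0)$ and $(0,16,16)$. Then
$$\mathcal C=\{(\theta_1,\theta_2):\theta_1^2/4+256(\theta_2-1)^2\le1\}.$$
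No gain stabilizes both $(2,1)$ and $(-2,1)$, so the LMIs of [1] are infeasible for every $r$.

Now apply $u(0)=0$ and $u(1)=-\hat\theta x(1)$, where $\hat\theta$ is $x(1)/x(0)$ clipped to $[-2,2]$, or zero if $x(0)=0$. Since $|\theta_1-\hat\theta|\le4$ and $|\theta_1-\hat\theta||x(0)|\le|w|_\infty$, we get $|\theta_1-\hat\theta||x(1)|\le6|w|_\infty$. Hence $|x(2)|\le|x(0)|/4+8|w|_\infty$. Repeating these two steps achieves $(9,\frac12,52)$ from every state. With this specification, Theorem 2 therefore returns a controller for all of $\mathcal B_r$.

### B. Complexity

Write $\phi(z)=Q(x)z$. The *vertex condition* [1, Lem. 4] asks for $P\succ0$ and $K$ such that $A_{\rm cl}^\top PA_{\rm cl}\prec P$, where $A_{\rm cl}=ZQ[I\ \ K^\top]^\top$. This must hold for all $Z\in\mathcal C$ and all vertices $Q$ of the entrywise bounding box of $Q(\mathcal B_r)$.

Hardness of interval stability problems is classical [20]. The next result, stated in the Turing model, shows that it persists with bounded norms and a constant margin.

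**Theorem 3.** *For suitable fixed parameters with $r_0=r=1$, the following problems are NP-hard for noise-free rational data satisfying Assumptions 2 and 3.*

*(i) For the library $(x_j,x_j^2,u)$, which satisfies Assumption 1: distinguish infeasibility of the vertex condition from the case where $K=0$ gives $\|A_{\rm cl}\|\le1-\epsilon$ at every vertex.*

*(ii) For the library $(x_j,|x_j|,u)$: distinguish the case $\mathcal R(\kappa,\rho,\gamma)=\mathcal B_1$ from the case where $\mathcal R(\kappa+\epsilon,\rho+\epsilon,\gamma')$ contains no ball about the origin for any $\gamma'$.*

*Proof.* Both reductions start from MAX-CUT on graphs of degree at most three, and are given in Appendix G. ∎

By (i), passing to the box creates a hardness that the stabilization problem itself does not have. The library in (ii) violates Assumption 1 only because its coefficient $\operatorname{sign}x_j$ jumps at zero. So continuity of the state-dependent representation cannot be dropped.

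## V. Conclusion

For local state-dependent libraries with bounded norms and a fixed specification, one can compete with every causal controller at a cost cubic in the dimension. No Lyapunov function or controller structure has to be chosen. In this regime, and at the level of asymptotic complexity, this answers both questions of [1] recalled in the introduction.

The limits are real. Our constant involves iterated exponentials of the parameters. The result gives no polynomial bound for families whose achievable overshoot or rate deteriorates with the dimension, as may happen for long single-input chains such as the benchmark plant of [1]. Practical constants and a near-optimal disturbance gain remain open.

## Appendix: Proofs of the Theoretical Results

### A. Proof of Lemma 1

In this proof, $c$ denotes numbers that depend only on $S$. Let $\delta\le1/8$ and set
$$\beta:=\delta^{1/3},\qquad g:=\lceil b^2/\delta^2\rceil,\qquad L_0:=\lceil8Sb^2/\beta^2\rceil+2,\qquad L:=g^SL_0.$$

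Call $v$ *quiet* on an interval of levels $[t_0,t_1]$ if $|(\Pi_{t_1}-\Pi_{t_0})v|\le\delta$. Then $v$ is quiet on all subintervals, and $|O_tv-O_{t'}v|\le2\delta$ for $t,t'$ in the interval. If $|v|\le b$ and an interval is cut into $g$ consecutive equal pieces, then $v$ is quiet on one of them, by Pythagoras' theorem.

*Claim.* If all vectors of $h=(y_1,\dots,y_k)$ are quiet on an interval of length $g^{S-k}L_0$, then $|V(O_th)-V(h)|\le c\beta$ for every $t$ in that interval.

We use downward induction on $k$.

*Case $k=p$.* Since $V$ is Lipschitz and the moves are quiet, it suffices to treat one level $t$. Subdivide $S-p$ times to obtain an interval $[t_0,t_0+L_0]$ on which all nodes are quiet. Let $\mathcal I$ be the set of indices $i$ such that $|v_i|>\beta/2$ or $|(O_{t_0}v)_i|>\beta/2$ for some node $v$. It has at most $8Sb^2/\beta^2$ elements. By (L2), all of them are matched at some interior level $t$. Write $O:=O_t$.

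For a linear node $M_ja$, we have
$$|OM_ja-M_jOa|\le2|(I-\Pi_t)M_j\Pi_ta|+2|\Pi_tM_j(I-\Pi_t)a|\le4(b+1)\delta.$$
For the last step, replace $\Pi_ta$ by $\Pi_{t-1}a$ in the first term and by $\Pi_{t+1}a$ in the second. Quietness bounds each change by $\delta$. Then apply (L1) to $M_j$ and to $M_j^\top$.

Consider a nonlinear node $\psi(a)$, where $a=(a_0,\dots,a_s)$. The partner $i^*$ of a matched index is unique. Because $O^2=I$, it is matched as well, with $i^{**}=i$. So $i\mapsto i^*$ permutes $\mathcal I':=\mathcal I\cup\{i^*:i\in\mathcal I\}$.

Outside $\mathcal I'$, all entries of $a_j$ and $Oa_j$ are at most $\beta/2+2\delta\le\beta$ in absolute value. Since $\zeta_i(0)=0$, the parts of $\psi(a)$ and $\psi(Oa)$ outside $\mathcal I'$ have norm at most $Sb\beta$. For $i\in\mathcal I'$,
$$|(Oa_j)_{i^*}-a_{j,i}|=|\langle a_j,Oe_{i^*}-e_i\rangle|\le b\delta,$$
and therefore $|\psi(Oa)_{i^*}e_{i^*}-\psi(a)_iOe_i|\le c\delta$. Summing over $\mathcal I'$ gives
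$$|\psi(Oa)-O\psi(a)|\le2Sb\beta+c\delta/\beta^2\le c\beta.$$

Linear combinations commute with $O$, and every circuit operation is $c$-Lipschitz on arguments in $\mathcal B_b$. By induction along the circuit, every node satisfies $|v(Oh)-Ov(h)|\le c\beta$. The invariance and Lipschitz continuity of $\Psi$ give the claim.

*Case $k<p$.* Put $h':=O_th$. Any $y\in\mathcal B_1$ is quiet on a subinterval of length $g^{S-k-1}L_0$. For $t'$ in that subinterval, the induction hypothesis gives $|V(O_{t'}h,O_{t'}y)-V(h,y)|\le c\beta$. The vectors of $O_{t'}h$ are within $2\delta$ of those of $h'$. So every value of $V(h,\cdot)$ is within $c\beta$ of a value of $V(h',\cdot)$.

The converse also holds, since $h'$ is quiet on the same interval and $O_th'=h$. Hence the two maxima, and the two minima, differ by at most $c\beta$. This proves the claim.

In the setting of the lemma, $h$ is quiet on $[0,L]$, and $|O_ty_j-y_j|\le2\delta$ for all $t$. Choose a subinterval of length $g^{S-k-1}L_0$ on which $y$ is quiet, and apply the claim to $(h,y)$. This gives $|V(h,O_ty)-V(h,y)|\le c\delta^{1/3}$, which is at most $\epsilon$ for every sufficiently small $\delta$. ∎

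### B. Proof of Lemma 2

We first explain how Gramians produce ladders. For $X\succeq0$, let
$$G=\mathcal G(X):=\sum_W\omega_WWXW^\top,$$
where the sum runs over all words. Discarding terms of the sum shows that
$$G\succeq X/2,\qquad WGW^\top\preceq(2q)^{\operatorname{len}W}G.\tag{11}$$
Take $0<\tau\le\delta^2/(2q)$, and let $\Pi_t$ be the spectral projection of $G$ onto eigenvalues greater than $\tau^{t+1}$. Then
$$|\Pi_tv|^2\le\tau^{-t-1}v^\top Gv,\tag{12}$$
$$G\succeq\lambda vv^\top,\ \lambda>0\quad\Longrightarrow\quad|(I-\Pi_t)v|^2\le\tau^{t+1}/\lambda.\tag{13}$$
The second statement follows by compressing to the range of $I-\Pi_t$.

By (11), $M_j\Pi_tM_j^\top\preceq2q\tau^{-t-1}G$. Compressing to the range of $I-\Pi_{t+1}$ gives $\|(I-\Pi_{t+1})M_j\Pi_t\|^2\le2q\tau\le\delta^2$. So (L1) always holds. We also use the identity
$$O_tv-v'=(I-\Pi_t)(v-v')-\Pi_t(v+v').\tag{14}$$

To prove the lemma, take $\delta,L$ from Lemma 1 for $\epsilon/2$. Make $\delta$ so small that changing a move by $2\delta$ changes $V$ by at most $\epsilon/2$. Put $\tau:=\delta^2/(2q)$, $d:=y-y'$ and $G:=\mathcal G(dd^\top)$.

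Every $v$ in (1) satisfies $v^\top Gv\le16\beta^2+2^{3-\ell}$. Choose $\beta$ and $\ell$ so that this is at most $\delta^2\tau^{L+1}/4$. By (12), $|\Pi_tv|\le\delta/2$ for all these $v$ and all $t\le L$. Hence every index is matched with itself at every level, and Lemma 1 applies.

By (11) and (13), $|(I-\Pi_t)d|\le\delta$. So (14) gives $|O_ty-y'|\le2\delta$ for every $t$, and the conclusion follows. ∎

### C. Proof of Lemma 3

Take $\delta\le\epsilon$ and $L$ from Lemma 1. Choose $\tau$, and then $\theta$, such that
$$\tau\le\min\Big\{\frac{\delta^4}{480},\frac{\delta^2}{16(2q)^{\ell+1}}\Big\},\qquad 19(2q)^\ell\theta\le\frac{\delta^2\tau^{L+1}}4,\qquad(2S+1)\theta\le\delta.$$
Equality of types gives a bijection $j\mapsto j'$ from $\mathcal N(i)$ to $\mathcal N(i')$ that sends $i$ to $i'$. Corresponding recorded numbers differ by less than $\theta$. In particular, $|\zeta_j-\zeta_{j'}|\le\delta$ on $[-b,b]^s$. Define
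$$d_j:=e_j-e_{j'},\qquad f_j:=e_j+e_{j'},\qquad G:=\mathcal G\Big(\sum_{j\in\mathcal N(i)}\mathsf P_{ij}d_jd_j^\top\Big),$$
and let $\Pi_t$ be as in Appendix B.

If $|v|^2\le2$, the words longer than $\ell_\theta$ contribute at most $\theta$ to $v^\top Gv$. Using $\mathsf P_{ij}\le\mathsf P_{i'j'}+\theta$, we obtain
$$v^\top Gv\le2\mu_v(i)+2\mu_v(i')+3\theta\qquad(v\in\mathcal B_1).$$
This is at most $11\theta$ when $v$ is remote from both $i$ and $i'$. Together with (2) and the disjointness of the neighborhoods, it also gives
$$G_{jj},\ G_{j'j'}\le4\mathsf P_{ij}+11\theta\le15\mathsf P_{ij}\qquad(j\in\mathcal N(i)).\tag{15}$$

Next, for $j,l\in\mathcal N(i)$,
$$\langle f_j,Wd_l\rangle=\big[\langle e_j,We_l\rangle-\langle e_{j'},We_{l'}\rangle\big]+\langle e_{j'},We_l\rangle-\langle e_j,We_{l'}\rangle.$$
The bracket is less than $\theta$ in absolute value for $W\in\mathcal W_{\ell_\theta}$. Squaring and summing, we find
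$$f_j^\top Gf_j\le3\big[\theta^2+\mu_{e_{j'}}(i)+\mu_{e_j}(i')+\theta\big]+\theta\le19\theta.$$
By (11), (12) and the choice of $\theta$, it follows that
$$|\Pi_tWv|\le\delta/2\qquad(t\le L,\ W\in\mathcal W_\ell)\tag{16}$$
whenever $v$ is some $f_j$ or is remote from both $i$ and $i'$.

We now verify (L2). By (16), indices outside the two neighborhoods are always matched with themselves. Let $j\in\mathcal N(i)$.

- If $\tau^{t+1}\ge60\mathsf P_{ij}/\delta^2$, then $j$ and $j'$ are matched with themselves, by (12) and (15).
- If $\tau^{t+1}\le\delta^2\mathsf P_{ij}/8$, then $|(I-\Pi_t)d_j|\le\delta/2$ by (11) and (13). So $j$ and $j'$ are matched with each other, by (14) and (16).

The two thresholds have ratio $480/\delta^4\le1/\tau$, so at most one level lies strictly between them. Thus we have a ladder. By (16), Lemma 1 applies and supplies $O:=O_t$.

The second inequality in (3) follows from (16). For the first, (11) and $\mathsf P_{ii}\ge\frac12$ give $G\succeq\frac14(2q)^{-\ell}(Wd_i)(Wd_i)^\top$. Hence $|(I-\Pi_t)Wd_i|\le\delta/2$ by (13). Now (14) and (16) give $|OWe_i-We_{i'}|\le\delta$, and multiplying by $O$ finishes the proof. ∎

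### D. Proof of Theorem 1

Assume that the maximizer is to move. For the minimizer, replace $V$ by $-V$ below. We prove (i) with $3\epsilon$ in place of $\epsilon$, which suffices.

*Constants.* Take $\ell$ and $\beta\le1$ from Lemma 2. Decrease $\beta$ so that changing a move by $\beta$ changes $V$ by at most $\epsilon$. Let $\mathcal W:=\mathcal W_\ell$ have $n_W$ elements, and put
$$n_0:=4n_W/\beta^2,\qquad\epsilon_1:=\epsilon\beta/(8n_0).$$
Take $\theta$ from Lemma 3 for $(\epsilon_1,\ell)$. Let $\mathcal L$ be a $\beta/2$-net, in the $1$-norm, of the unit $1$-norm ball of $\mathbb R^{\mathcal W}$, and let it have $n_L$ elements. Fix integers
$$m_0>(S+n_0)/\theta,\qquad m_1\ge n_W(S+2+n_L)+n_Wn_L^2/\beta^2.$$

*Preprocessing.* Compute $\mathsf P$ and all types. Let $\mathcal J$ contain $m_0$ indices of each type, or all indices of that type if there are fewer. For $\lambda\in\mathcal L$, let $X_\lambda$ be spanned by orthonormal eigenvectors for the $m_1$ largest eigenvalues of $\sum_W\lambda_W(W+W^\top)$. If $D\le m_1$, take $X_\lambda:=\mathbb R^D$. This requires a constant number of matrix products, inversions and eigendecompositions.

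*The subspace.* Let $\mathcal I(h)$ consist of the indices $i$ such that some vector of $h$ is not remote from $i$, or $\mathcal N(i)$ meets $\mathcal N(j)$ for some $j\in\mathcal J$. By (2) and the symmetry of $\mathsf P$, it has at most $S/\theta+\#\mathcal J/\theta^2$ elements. Define
$$U_0:=\operatorname{span}\big(h,\ \{e_i:i\in\mathcal I(h)\},\ \{X_\lambda:\lambda\in\mathcal L\}\big),$$
$$U_{t+1}:=\sum_{W\in\mathcal W}WU_t+\operatorname{span}\{We_i:W\in\mathcal W,\ |\operatorname{proj}_{U_t}We_i|>\beta\}.$$
Put $U(h):=U_{\lceil\beta^{-2}\rceil}$. Since $\sum_i|\operatorname{proj}_{U_t}We_i|^2\le\dim U_t$, each step multiplies the dimension by at most $n_W(1+\beta^{-2})$. So $U(h)$ has constant dimension. It is computed with a constant number of matrix-vector products and orthogonalizations.

*Step 1: localized parts.* Define
$$E(y):=\sum_{j\in\mathcal J}\sum_{W\in\mathcal W}\max\{0,\ |\langle y,We_j\rangle|-\beta/2\}.$$
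Call $(j,W)$ *active* if its term is positive. For $y\in\mathcal B_1$ there are at most $n_0$ active pairs, so $0\le E\le n_0$. Let $y$ maximize $V(h,y)+\epsilon E(y)/n_0$ over $\mathcal B_1$. Then $y$ is $\epsilon$-optimal. We claim that
$$|\langle y,We_i\rangle|\le\beta\qquad(i\notin\mathcal I(h),\ W\in\mathcal W).\tag{17}$$

Suppose that (17) fails for $(i,W_0)$. Then $i\notin\mathcal J$, so $\mathcal J$ contains $m_0$ indices of its type. At most $S/\theta$ of them fail to have all of $h$ remote. At most $n_0/\theta$ lie in $\mathcal N(j)$ for an active pair $(j,W)$. Choose $i'$ among the remaining ones.

Since $i\notin\mathcal I(h)$, the neighborhoods of $i$ and $i'$ are disjoint. Every $j$ in an active pair lies outside both. Let $O$ be given by Lemma 3. By (3) and the symmetry of $O$, passing from $y$ to $Oy$ lowers each active term by at most $\epsilon_1$. It raises the term of $(i',W_0)$ from zero to at least $\beta/2-\epsilon_1$. The objective therefore increases by at least
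$$-\epsilon_1+\frac{\epsilon}{n_0}\Big(\frac\beta2-(n_0+1)\epsilon_1\Big)\ge\epsilon_1>0.$$
This contradicts the choice of $y$ and proves (17).

*Step 2: separating the remainder.* The spaces $U_t$ increase. By Pythagoras' theorem, for some $t<\lceil\beta^{-2}\rceil$ there is an orthogonal decomposition
$$y=g+f+a,\qquad g\in U_t,\quad f\in U_{t+1}\cap U_t^\perp,\quad|f|\le\beta,\quad a\perp U_{t+1}.$$
The move $g+a$ is $2\epsilon$-optimal. The vector $a$ is orthogonal to every $X_\lambda$, and to $Wg$ and $Wy_j$ for all $W\in\mathcal W$.

If $We_i\in U_{t+1}$, then $\langle a,We_i\rangle=0$. Otherwise $i\notin\mathcal I(h)$ and $|\langle g,We_i\rangle|\le\beta$, so (17) gives $|\langle a,We_i\rangle|\le3\beta$. As $\mathcal W$ is closed under transposition,
$$\|Wa\|_\infty\le3\beta\qquad(W\in\mathcal W).\tag{18}$$
If $a=0$, we are done. Otherwise every $X_\lambda$ has dimension $m_1$.

*Step 3: replacing the remainder.* Every subspace $X$ of dimension $d\ge1$ contains a unit vector $v$ with $\|Wv\|_\infty\le\sqrt{n_W/d}$ for all $W\in\mathcal W$. To see this, take a vertex $v$ of the bounded polytope $\{v\in X:\|Wv\|_\infty\le1\text{ for all }W\in\mathcal W\}$. At least $d$ independent constraints are active there, so $d\le\sum_W|Wv|^2\le n_W|v|^2$. Now normalize $v$.

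Using this fact, choose unit vectors $v_\lambda\in X_\lambda$ one after another such that, for all $W\in\mathcal W$:

- $v_\lambda$ is orthogonal to $Wg$, $Wa$, all $Wy_j$, and $Wv_{\lambda'}$ for all earlier $\lambda'$;
- $\|Wv_\lambda\|_\infty\le\beta/n_L$.

This is possible because the orthogonality conditions leave a subspace of dimension at least $n_Wn_L^2/\beta^2$.

Write $\mathsf m(v):=(\langle v,Wv\rangle)_{W\in\mathcal W}$ and $\hat a:=a/|a|$. Since $\hat a\perp X_\lambda$, the choice of eigenvectors gives $\lambda^\top\mathsf m(\hat a)\le\lambda^\top\mathsf m(v_\lambda)$. Approximating any $\nu$ with $\|\nu\|_1\le1$ by a point of $\mathcal L$, we obtain
$$\nu^\top\mathsf m(\hat a)\le\max_\lambda\nu^\top\mathsf m(v_\lambda)+\beta.$$
By the separation theorem, there are convex weights $p_\lambda$ with $\|\mathsf m(\hat a)-\sum_\lambda p_\lambda\mathsf m(v_\lambda)\|_\infty\le\beta$. Put
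$$a':=|a|\sum_\lambda\sqrt{p_\lambda}\,v_\lambda\in U_0.$$
All cross terms $\langle v_\lambda,Wv_{\lambda'}\rangle$ with $\lambda\ne\lambda'$ vanish. Hence
$$|a'|=|a|,\qquad\|\mathsf m(a)-\mathsf m(a')\|_\infty\le\beta,\qquad\|Wa'\|_\infty\le\beta.$$
Since $a'\perp g$, the move $g+a'$ lies in $\mathcal B_1\cap U(h)$.

We check (1) for the moves $g+a$ and $g+a'$. By (18), $\|W(a-a')\|_\infty\le4\beta$. The orthogonality relations give $\langle W(a-a'),y_j\rangle=0$ and
$$|\langle W(a-a'),\,2g+a+a'\rangle|=|\langle Wa,a\rangle-\langle Wa',a'\rangle|\le\beta.$$
By Lemma 2, $g+a'$ is $3\epsilon$-optimal. This proves (i).

*Proof of (ii).* Let $\epsilon':=\epsilon/(2S+2)$. By (i) and Lipschitz continuity, we can compute at every history a set of constant size that contains an $\epsilon'$-optimal move, namely a net of $U(h)\cap\mathcal B_1$ for a smaller tolerance. Run backward induction over these sets, evaluating the payoff within $\epsilon'$.

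Each level adds at most $\epsilon'$ to the error. So all computed values are within $(S+1)\epsilon'$ of the true ones, and the move selected at the root is $\epsilon$-optimal. The tree has a constant number of nodes, each costing $cD^2$ operations. ∎

### E. Proof of Lemma 4

(i) Let $\pi$ achieve $(\kappa,\rho,\gamma)$ from $\sigma x_0$. Let the minimizer play the projection of $\pi_k(\sigma x_0,\dots,\sigma x_k)/\sigma$ onto $\mathcal B_{b_1}$. Fix a play, a matrix $Z\in\mathcal C$ and an index $k$, and put
$$\Delta:=\gamma\max_{j<k}|x_{j+1}-Z\phi^\sigma(z_j)|.$$
If $\Delta\ge1$, the bracket in (9) is nonpositive.

Otherwise define $w(j):=\sigma(x_{j+1}-Z\phi^\sigma(z_j))$ for $j<k$, and $w(j):=0$ afterwards. Then $\gamma|w|_\infty=\sigma\Delta\le r$. By (6), the closed loop of $\pi$ with $Z$ and $w$ satisfies $|z(j)|\le\sigma(\kappa\rho^j+\Delta)\le\sigma b_1$. By induction on $j\le k$, the projection is inactive and $z(j)=\sigma z_j$. Thus $|z_k|-\kappa\rho^k\le\Delta$, and the bracket is again nonpositive.

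(ii) We have $\phi^\sigma_i(z)=\xi_i(\sigma C_{1(i)}z,\dots,\sigma C_{s(i)}z)C_{0(i)}z$. Hence $|\phi^\sigma(z)-\phi^{\sigma'}(z)|\le\Lambda|\sigma-\sigma'||z|^2$. Since $|z_k|\le2b_1$ and $\|Z\|\le\Lambda$, the stated bound holds for $J_\sigma$, and therefore for $\mathcal V$.

(iii) Pad all vectors and matrices with zeros to dimension $D$. Obtain $x_k$ and $u_k$ from moves in $\mathcal B_1$ by coordinate projection and scaling. Put $\zeta_i:=\xi_i-\xi_i(0)$ for $i\le N$ and $\zeta_i:=0$ otherwise. Then
$$\phi_j:=\phi^\sigma(z_j)=\operatorname{diag}(\xi_i(0))C_0z_j+\psi(C_0z_j,\sigma C_1z_j,\dots,\sigma C_sz_j).$$
So $\sigma$ enters only as a scalar coefficient of the circuit.

Let $\mathbf R:=\mathbf A^{-1/2}/\|\mathbf A^{-1/2}\|$ and $\mathbf L:=\|\mathbf A^{-1/2}\|\mathbf Q^{1/2}$, so that $\|\mathbf L\|\le\Lambda$. By (5), $\mathcal C$ consists of the matrices $\mathbf Z_c+\mathbf L\Upsilon\mathbf R$, where $\Upsilon$ ranges over $D\times D$ contractions. Append moves $a_0,\dots,a_{H-1}\in\mathcal B_{2b_1\Lambda}$ of the maximizer, and define
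$$\chi:=\min_{\|\Upsilon\|\le1}\max_{j<H}|a_j-\Upsilon\mathbf R\phi_j|,$$
$$\Psi:=\max_{0\le k\le H}\Big[\min\{1,|z_k|-\kappa\rho^k\}-\gamma\max_{j<k}|x_{j+1}-\mathbf Z_c\phi_j-\mathbf La_j|\Big]-\gamma\Lambda\chi.$$
The choices $a_j=\Upsilon\mathbf R\phi_j$ show that $\max_a\Psi\ge J_\sigma$. Conversely, given $a$, insert a minimizer of $\chi$ into (9). The triangle inequality gives $\Psi\le J_\sigma$. Hence $\max_a\Psi=J_\sigma$.

The function $\Psi$ is built from norms of nodes and from $\chi$. The latter is $2$-Lipschitz in the nodes $a_j$ and $\mathbf R\phi_j$. It is orthogonally invariant, since $\Upsilon$ may be replaced by $O\Upsilon O^\top$. Compressing $\Upsilon$ to the span of these $2H$ nodes does not increase the objective. So $\chi$ can be approximated by a grid search over contractions of order at most $2H$.

Finally, all matrices used have norm at most $\Lambda$. Divide them by $\Lambda$, compensate with scalar coefficients, and add their transposes to the list. All counts and bounds depend only on the parameters. ∎

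### F. Proof of Theorem 2

The operation counts follow from Theorem 1 and Lemma 4(iii), since one preprocessing serves all scales. Forming the data matrices costs $O(TD^2+D^3)$.

If the test fails, then $\mathcal V(\sigma,x_0)>0$ for some $\sigma\le r_0$ and $|x_0|\le1$. Lemma 4(i) gives (A). The same lemma gives the first inclusion in (10).

Suppose that the test passes. By Lemma 4(ii) and the definition of $\hat{\mathcal R}$, we have $\mathcal V(|x|,x/|x|)\le3\eta/4$ for all nonzero $x\in\hat{\mathcal R}$. Moves of the maximizer cannot raise the value, and the $H+1$ replies raise it by at most $\eta/4$ in total. So, from such a state, every play that follows the controller's replies has $J_\sigma\le\eta$.

Fix $Z\in\mathcal C$ and a disturbance with $\bar w:=|w|_\infty\le r/\bar\gamma$. Put $\gamma_1:=5b_1\Lambda^2\gamma$, so that $\bar\gamma=(2\kappa+3)\gamma_1r/r_0$. Consider an epoch that starts at time $t$ in $\hat{\mathcal R}$ with scale $\sigma$. Let $\sigma^+$ be the scale of the next epoch. We claim that, throughout the epoch,
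$$|z(t+k)|\le(\kappa\rho^k+\eta)\sigma+\gamma_1\bar w,\qquad\text{and}\qquad\sigma^+\le\alpha\sigma+\gamma_1\bar w.\tag{19}$$

*Case (i): $\sigma\le2\gamma\bar w$.* During the epoch, $|z|\le2b_1\sigma\le4b_1\gamma\bar w$. By (7), $\sigma^+\le4b_1\Lambda^2\gamma\bar w+\bar w\le\gamma_1\bar w$. This gives (19).

*Case (ii): $\sigma>2\gamma\bar w$.* Suppose that $x_0,\dots,x_k$ are legal moves. Complete the play with arbitrary moves of the maximizer and the controller's replies. Using the true $Z$ in (9), the bound $J_\sigma\le\eta$ gives
$$\min\{1,|z_k|-\kappa\rho^k\}\le\eta+\gamma\bar w/\sigma<1.$$
Therefore $|z_k|\le\kappa\rho^k+\eta+\gamma\bar w/\sigma\le\kappa+1$. If $k<H$, then (7) gives $|x_{k+1}|\le\Lambda^2(\kappa+1)+\frac12\le b_1$, so the next move is legal as well. By induction, the epoch lasts $H$ steps and the bound on $|z_k|$ holds for all $k\le H$. Since $\kappa\rho^H+\eta\le\alpha$ by (8), we obtain (19).

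Now $\alpha\sigma\le r_0/2$ and $\gamma_1\bar w\le r_0/5$. So the next epoch starts in $\mathcal B_{r_0}\subseteq\hat{\mathcal R}$, and (19) holds for all epochs. Each epoch lasts at most $H$ steps, and $\alpha\le\bar\rho^H/2$. By induction, the epoch starting at time $t$ has
$$\sigma\le\bar\rho^t|x(0)|+2\gamma_1\bar w.$$
By (8), $\kappa\rho^k+\eta\le(\kappa+\epsilon)\bar\rho^k$ for $k\le H$. Substituting into (19) yields
$$|z(t+k)|\le(\kappa+\epsilon)\bar\rho^{t+k}|x(0)|+(2\kappa+3)\gamma_1\bar w.$$
Since $(2\kappa+3)\gamma_1\le\bar\gamma$, this proves (B). ∎

### G. Proof of Theorem 3

We use the following result of [21]. There are constants $\frac12<a_0<a_1<1$ such that, for graphs of degree at most three, it is NP-hard to distinguish whether the largest cut contains at most a fraction $a_0$, or at least a fraction $a_1$, of the edges.

Let such a graph have $n_v$ vertices, none isolated, and $n_e$ edges. Let $B\in\mathbb R^{n_e\times n_v}$ be its signed incidence matrix. Then $n_v\le2n_e$ and $\|B\|^2\le6$. Put
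$$g:=\max_{\vartheta\in\{\pm1\}^{n_v}}\frac{|B\vartheta|}{\sqrt{n_e}}=\max_{|y|=1}\frac{\|B^\top y\|_1}{\sqrt{n_e}}.$$
The largest cut fraction is $g^2/4$. So there are rational constants $1\le g_0<g_1$ for which distinguishing $g\le g_0$ from $g\ge g_1$ is NP-hard.

In both reductions, the single input has coefficient zero. The data are one-step experiments from all points $z=\pm e_j$, with $\Theta=0$. Then $\Phi_0$ has full row rank, and $\mathcal C$ contains only the true matrix, whose norm is bounded by an absolute constant.

(i) Fix a rational $\delta\in(0,1]$ with $\delta_1:=g_1-\sqrt{g_0^2+9\delta}>0$. Let $R_1:=B^\top B+\delta I$ and $R_2:=\mathbf 1\mathbf 1^\top/n_e+\delta I$, both of order $n_v$ and of norm at most $7$. For a sign vector $\vartheta$, the matrix $X_\vartheta:=R_1^{1/2}\operatorname{diag}(\vartheta)R_2^{1/2}$ satisfies $X_\vartheta X_\vartheta^\top=R_1^{1/2}(\vartheta\vartheta^\top/n_e+\delta I)R_1^{1/2}$. Hence
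$$|B\vartheta|^2/n_e\le\|X_\vartheta\|^2\le|B\vartheta|^2/n_e+9\delta.$$
With $x=(x^a,x^b)\in\mathbb R^{2n_v}$, consider
$$x^+=x+h_0\,\Omega(x^b,x^a)x,\qquad\Omega(\vartheta,\vartheta'):=\begin{bmatrix}-g_1R_1^{-1}&\operatorname{diag}\vartheta\\ \operatorname{diag}\vartheta'&-g_1R_2^{-1}\end{bmatrix}.$$
The vertex matrices are $I+h_0\Omega(\vartheta,\vartheta')$ for sign vectors $\vartheta,\vartheta'$. Congruence by $\operatorname{blkdiag}(R_1^{1/2},R_2^{1/2})$ turns $\Omega(\vartheta,\vartheta)$ into a symmetric matrix with largest eigenvalue $\|X_\vartheta\|-g_1$.

If $g\ge g_1$, some vertex matrix therefore has an eigenvalue at least one, and the vertex condition is infeasible.

If $g\le g_0$, then $\Omega(\vartheta,\vartheta)\preceq-(\delta_1/7)I$ for all $\vartheta$. The symmetric part of $\Omega(\vartheta,\vartheta')$ is the average of two such matrices. Thus
$$\|I+h_0\Omega(\vartheta,\vartheta')\|^2\le1-2h_0\delta_1/7+h_0^2(g_1/\delta+1)^2.$$
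For a small fixed rational $h_0$, this is at most $1-h_0\delta_1/7$. This proves (i) for all sufficiently small fixed $\epsilon$.

(ii) With $x=(x^a,x^b,x^c)\in\mathbb R^{n_e}\times\mathbb R^{n_v}\times\mathbb R^{n_e}$, consider
$$x^{a+}=0,\qquad x^{b+}=\tfrac13B^\top x^a,\qquad x^{c+}=\tfrac3{n_e}\|x^b\|_1\mathbf 1.$$
This map is $5$-Lipschitz and positively homogeneous. Without disturbances, $|x(1)|\le5|x(0)|$, $|x(2)|\le g|x(0)|$ and $x(3)=0$. The bound at time two is attained along a ray. Because three steps annihilate every state, disturbances add at most $(1+5+25)|w|_\infty$ at any time.

Take $\rho=1/5$, $\kappa=25g_0$ and $\gamma=31$. Choose $\epsilon$ small enough for (i) and for $(\kappa+\epsilon)(\rho+\epsilon)^2<g_1$. If $g\le g_0$, then $u=0$ achieves $(\kappa,\rho,\gamma)$ from every state. If $g\ge g_1$, the relaxed specification fails at time two with $w=0$, from arbitrarily small initial states and for every controller. ∎
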